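# A Short Proof of the Error Bound for Parameter Transfer With Fused-Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Sun, Liu and Li (2026) bound the estimation error of *TransMission*, a high-dimensional transfer estimator that combines a fused-regularizer with a constraint built from the target data. Their proof rests on a restricted strong convexity property of the joint loss of all $K+1$ tasks. We give a short, self-contained proof that does not need this property. Averaging selects one task that is fitted well, and the tangent inequality for a convex function passes its accuracy to the target. The argument uses no Hessians and no external error bounds. It also lowers the required target sample size from $n_T\gg Ks\log p$ to $n_T\gtrsim s\log p$. The published statement has slips in its constants and fails for some admissible values of them. We recover it verbatim under a normalization that can always be arranged, and we prove the repaired statement with smaller constants.

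**Keywords:** transfer learning, regularized M-estimator, fused-regularizer, restricted strong convexity, nonasymptotic theory.

## 1. Introduction

A sparse parameter is hard to estimate from a small sample, and data from related populations can help. The difficulty is that these populations may differ from the target in their parameters, their covariate distributions and their response models. A useful transfer method should gain from sources whose parameters are close to the target, and lose nothing when they are far.

He et al. (2026) achieve both aims for M-estimators. Their main result, Theorem 3, bounds the error of the *TransMission* estimator by the smaller of a transfer rate and a target-only rate. The hard part of the proof is their Lemma 16, a curvature bound for a loss on $\mathbb R^{(K+1)p}$. This paper shows that no such bound is needed.

### 1.1 Contribution of this paper

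We replace the joint curvature analysis by two observations. First, the basic inequality for the estimator is a weighted average over tasks, so a single task already satisfies it. All other sources can then be discarded. Second, the constraint makes the gradient of the target loss small at the estimate. By convexity, the estimate is then nearly as good as any point close to it in $\ell_1$, and the selected task supplies such a point. The transfer rate follows from one chain of inequalities between two vectors in $\mathbb R^p$.

The shorter proof also gives more. The rate in Corollary 5 of He et al. (2026), obtained there for $n_T\gg Ks\log p$, holds as soon as $n_T\ge Cs\log p$, with no factor of $K$.

### 1.2 Related Work

Two-step transfer methods fit an initial model with source data and correct it on the target (Bastani, 2021; Li et al., 2022; Tian and Feng, 2023). Li et al. (2024) and Bai et al. (2024) instead estimate the target and the contrasts jointly under gradient constraints. He et al. (2024a) analyze a fused penalty in linear regression, and He et al. (2024b) combine it with a target constraint. Lim and Kolar (2026) extend fused estimation to multiple responses, and cap the error by a separate projection onto a set built from the target sample.

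The closest work is He et al. (2026), which contains the only earlier proof of the theorem that we know. We keep their idea of linking source and target curvature through the smoothness of the target loss and the gradient constraint. Our basic inequality is the standard one (Bickel et al., 2009; Negahban et al., 2012), arranged as in their Lemmas 14 and 15. Our target-only bound, like theirs, is the usual calculation for the Lasso and the Dantzig selector (Candès and Tao, 2007; Bickel et al., 2009). The tangent inequality is classical, and can be read as a consequence of the three-point identity of Chen and Teboulle (1993). What is new here is the reduction to one task, and its combination with that inequality in place of joint curvature.

### 1.3 Organization and Notation

Section 2 defines the estimator. Section 3 states the results and compares them with the original statement and proof. Section 4 concludes. Appendix A contains all proofs. Appendix B, which the proofs do not use, shows why the published statement needs correction.

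Vectors are bold. We write $\mathbf v_S$ for the restriction of $\mathbf v$ to $S$, $\mathbf e_j$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector. Also $[K]=\{1,\dots,K\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$.

## 2. Preliminaries

Task $0$ is the target and has $n_0=n_T$ observations. Each source $k\in[K]$ has $n_k=n_S>n_T$ observations. Put $N=n_T+Kn_S$ and $w_k=n_k/N$, so that $\sum_{k=0}^K w_k=1$ and $Kw_k\le1$.

Task $k$ has empirical loss $\mathcal L^{(k)}(\boldsymbol\beta)=(2n_k)^{-1}\sum_i\ell^{(k)}(z_i^{(k)};\boldsymbol\beta)$, and $\boldsymbol\beta_*^{(k)}\in\mathbb R^p$ minimizes its expectation. For some $s\ge1$ and $h\ge0$,

$$
\|\boldsymbol\beta_*^{(0)}\|_0\le s,\qquad \max_{k\in[K]}\|\boldsymbol\beta_*^{(k)}-\boldsymbol\beta_*^{(0)}\|_1\le h. \tag{1}
$$

Fix positive tuning parameters $\lambda_0,\lambda_1,\lambda_T,\kappa_T$. Let the pilot estimator $\hat{\boldsymbol\beta}_T^{(0)}$ minimize $\mathcal L^{(0)}(\boldsymbol\beta)+\lambda_T\|\boldsymbol\beta\|_1$. *TransMission* returns the first block of a solution $(\hat{\boldsymbol\beta}^{(0)},\dots,\hat{\boldsymbol\beta}^{(K)})$ of

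$$
\min_{\boldsymbol\beta^{(0)}\in\mathcal C_T,\ \boldsymbol\beta^{(1)},\dots,\boldsymbol\beta^{(K)}\in\mathbb R^p}\ \sum_{k=0}^K w_k\mathcal L^{(k)}(\boldsymbol\beta^{(k)})+\lambda_0\|\boldsymbol\beta^{(0)}\|_1+\lambda_1\sum_{k=1}^K\|\boldsymbol\beta^{(k)}-\boldsymbol\beta^{(0)}\|_1, \tag{2}
$$

where

$$
\mathcal C_T=\big\{\boldsymbol\beta:\ \|\nabla\mathcal L^{(0)}(\boldsymbol\beta)\|_\infty\le\lambda_T,\ \ \|\boldsymbol\beta\|_1\le\|\hat{\boldsymbol\beta}_T^{(0)}\|_1+\kappa_T\big\}.
$$

**Assumption 1 (Restricted Strong Convexity and Smoothness)** *Each $\mathcal L^{(k)}$, $0\le k\le K$, is convex and differentiable. For some $\alpha_k,\tau_k,\beta_k,\gamma_k>0$ and all $\boldsymbol\beta,\mathbf v\in\mathbb R^p$,*

$$
\alpha_k\|\mathbf v\|_2^2-\tau_k\frac{\log p}{n_k}\|\mathbf v\|_1^2\le\big\langle\nabla\mathcal L^{(k)}(\boldsymbol\beta+\mathbf v)-\nabla\mathcal L^{(k)}(\boldsymbol\beta),\mathbf v\big\rangle\le\beta_k\|\mathbf v\|_2^2+\gamma_k\frac{\log p}{n_k}\|\mathbf v\|_1^2 .
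$$

He et al. (2026) assume these inequalities with high probability. Their theorem, like ours, is a deterministic statement about samples on which the inequalities hold. They do not list convexity as a hypothesis, but they invoke it in their Appendix B.6, and Example 3 below shows that it cannot be dropped.

Throughout, $\mathbf g_k=\nabla\mathcal L^{(k)}(\boldsymbol\beta_*^{(k)})$, and the subscripts $\min$ and $\max$ range over $0\le k\le K$.

## 3. Error Bound From a Single Task

### 3.1 Theoretical Properties

We first state the deterministic bound. It has a free constant $\Gamma$, which lets it cover both the printed and the repaired forms of the original theorem.

**Theorem 2** *Suppose that Assumption 1 and (1) hold, and fix any $\Gamma\ge\frac43\beta_0$. Let $\kappa_T=24s\lambda_T/\alpha_0$ and*

$$
\lambda_T\ge2\|\mathbf g_0\|_\infty,\qquad \lambda_0\ge2\Big\|\sum_{k=0}^Kw_k\mathbf g_k\Big\|_\infty,\qquad \lambda_1\ge\frac2K\max_{k\in[K]}\|\mathbf g_k\|_\infty. \tag{3}
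$$

*Suppose also that*

$$
\lambda_1\ge\frac{4\alpha_{\min}}{\Gamma K}\lambda_T,\qquad n_T\ge\frac{64\bar\tau}{\alpha_0}\,\bar s\log p, \tag{4}
$$

*where*

$$
\bar\tau=\tau_0+\gamma_0+\frac{\beta_0\tau_{\max}}{\alpha_{\min}},\qquad \bar s=s+\frac{\alpha_{\min}^2K\lambda_1h}{6\Gamma\lambda_0^2}.
$$

*Then every solution of (2) satisfies*

$$
\|\hat{\boldsymbol\beta}^{(0)}-\boldsymbol\beta_*^{(0)}\|_2^2\le\Big(\frac{9\Gamma^2}{\alpha_{\min}^4}\lambda_0^2s+\frac{12\Gamma}{\alpha_{\min}^2}K\lambda_1h\Big)\wedge\Big(\frac{128}{\alpha_0^2}\lambda_T^2s\Big). \tag{5}
$$

To turn (5) into a rate, we use tuning parameters of the same orders as in Corollary 5 of He et al. (2026).

**Corollary 3** *Suppose that (1) holds and that Assumption 1 holds, with nonrandom constants, with probability at least $1-\delta$. Suppose that the vectors $\nabla\ell^{(k)}(z_i^{(k)};\boldsymbol\beta_*^{(k)})$ are independent and have centered sub-Gaussian coordinates with variance proxy $\sigma^2$. For $A>0$, set $\kappa_T=24s\lambda_T/\alpha_0$ and*

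$$
\lambda_T=A\sqrt{\frac{\log p}{n_T}},\qquad \lambda_1=\frac{\lambda_T}K,\qquad \lambda_0=A\sqrt{\frac{\log p}N}+\sqrt{\frac{\lambda_Th}s}.
$$

*If $n_T\ge Cs\log p$, then with probability at least $1-\delta-2(K+2)p^{1-A^2/(2\sigma^2)}$,*

$$
\|\hat{\boldsymbol\beta}^{(0)}-\boldsymbol\beta_*^{(0)}\|_2^2\le C'\bigg[\Big(\frac{s\log p}N+h\sqrt{\frac{\log p}{n_T}}\Big)\wedge\frac{s\log p}{n_T}\bigg]. \tag{6}
$$

*Here $C$ and $C'$ depend only on $A,\alpha_{\min},\beta_0,\gamma_0$ and $\tau_{\max}$.*

### 3.2 Recovering the Original Statement

Theorem 3 of He et al. (2026) asserts (5) with $\Gamma=\gamma_0$. It uses the same $\kappa_T$ and the same conditions (3). In place of (4) it assumes

$$
\lambda_1\ge\frac{4\alpha_{\max}}{\gamma_0K}\lambda_T,\qquad n_T>\Big[\frac{C_0(2\lambda_0^2s+K\lambda_1h/\gamma_0)}{(K\lambda_1^2)\wedge\lambda_0^2}+C_1s\Big]\log p, \tag{7}
$$

with $C_0=64(\alpha_{\max}\tau_0+\beta_{\max}\gamma_0)/\alpha_{\min}^2$ and $C_1=64(\tau_0^2+\alpha_0\tau_0)/\alpha_0^2$.

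This cannot hold for every admissible choice of constants. For an isotropic quadratic loss, $\gamma_0$ may be arbitrarily small, while the shrinkage bias stays fixed (Example 1). There are three slips in the original.

1. In their Appendix B.7, the symbols $\beta_k,\gamma_0,\tau_0$ play the roles that Assumption 1 gives to $\tau_k,\beta_0,\gamma_0$.
2. The Taylor expansion there omits the factor $1/2$.
3. Their requirement $v_n\le1$ calls for an extra factor $\alpha_{\min}^2$ in the term of (7) that contains $h$.

To repair the statement, restore that factor. Then replace $(\alpha_k,\beta_k,\gamma_0,\tau_0)$ by $(\alpha_k,\tau_k,\beta_0,\gamma_0)/2$ in every expression that comes from their Appendix B.7. The result is (5) with $\Gamma=2\beta_0$, under the conditions

$$
\lambda_1\ge\frac{4\alpha_{\max}}{\beta_0K}\lambda_T,\qquad n_T>\Big[\frac{C_0'\big(2\lambda_0^2s+\alpha_{\min}^2K\lambda_1h/(2\beta_0)\big)}{(K\lambda_1^2)\wedge\lambda_0^2}+C_1s\Big]\log p, \tag{8}
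$$

with $C_0'=64(\alpha_{\max}\gamma_0+\tau_{\max}\beta_0)/\alpha_{\min}^2$. Theorem 2 covers both forms.

**Proposition 4** *Suppose that $\alpha_{\min}^2\le\alpha_0\beta_0$.*

*(a) If $\gamma_0\ge\frac43\beta_0\vee\tau_{\max}$ and $\alpha_{\min}\le1$, then (7) implies (4) with $\Gamma=\gamma_0$. Hence the published theorem holds exactly as printed.*

*(b) Condition (8) implies (4) with $\Gamma=\frac43\beta_0$. Hence the repaired theorem holds, with $2\beta_0$ improved to $\frac43\beta_0$.*

The opening hypothesis holds whenever $\alpha_0\le\beta_0$, and their Appendix B.7 uses it tacitly. All the conditions for (a) can be met by raising $\gamma_0$ and lowering $\alpha_1$. This preserves Assumption 1, so no losses are excluded. Examples 1 and 2 show that none of the three conditions stated in (a) can be omitted. Example 4 shows that (5) is false with $\Gamma=\beta_0$, so relabeling the constants alone does not repair the statement.

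### 3.3 Understanding the Simplification

Let $\boldsymbol\Delta_k=\hat{\boldsymbol\beta}^{(k)}-\boldsymbol\beta_*^{(k)}$. It may seem that keeping one task should forfeit the total sample size $N$. However, $N$ enters (6) only through $\lambda_0$, which controls the pooled noise, and we pool the noise before selecting the task. After that only curvature is needed, and each task has curvature of constant order.

The order of these steps also explains the factor $K$. The basic inequality controls the average of $\|\boldsymbol\Delta_k-\boldsymbol\Delta_0\|_1$ over tasks. Summing all the curvature inequalities produces the average of the squares, which can be $K$ times the square of the average. Selecting a task before squaring avoids this loss. Table 1 compares the two proofs.

| | He et al. (2026) | This paper |
|---|---|---|
| Curvature step | Joint loss in $K+1$ reparametrized blocks | Two vectors in $\mathbb R^p$ |
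| Link to the target | Hessians at intermediate points, expanded into cross terms | Tangent inequality |
| Squared $\ell_1$ terms | Three remainder sums, reweighted by the penalties | One radius |
| Pilot estimator | Quoted from Negahban et al. (2012) | Proved directly |
| Sample size for (6) | $n_T\gg Ks\log p$ | $n_T\ge Cs\log p$ |

Table 1: Ingredients of the two proofs.

## 4. Conclusion and Future Work

The error bound for *TransMission* follows from the basic inequality, one averaging step and convexity. Joint curvature is unnecessary, and so is the factor $K$ it introduces into the sample size. It would be interesting to see whether selecting one task also shortens the analysis of nonsmooth losses or matrix-valued parameters.

## Appendix A. Proof of Theorems and Propositions

Put $\rho=(\log p)/n_T$ and

$$
D_k(\mathbf v)=2\big\{\mathcal L^{(k)}(\boldsymbol\beta_*^{(k)}+\mathbf v)-\mathcal L^{(k)}(\boldsymbol\beta_*^{(k)})-\langle\mathbf g_k,\mathbf v\rangle\big\}.
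$$

Each $D_k$ is convex and nonnegative. Integrating Assumption 1 along a segment and using $n_k\ge n_T$ gives

$$
\alpha_k\|\mathbf v\|_2^2-\tau_k\rho\|\mathbf v\|_1^2\le D_k(\mathbf v)\le\beta_k\|\mathbf v\|_2^2+\gamma_k\rho\|\mathbf v\|_1^2. \tag{A.1}
$$

Let $S$ be the support of $\boldsymbol\beta_*^{(0)}$. For every $\mathbf u\in\mathbb R^p$,

$$
\|\boldsymbol\beta_*^{(0)}+\mathbf u\|_1-\|\boldsymbol\beta_*^{(0)}\|_1\ge\|\mathbf u\|_1-2\|\mathbf u_S\|_1,\qquad \|\mathbf u_S\|_1\le\sqrt s\,\|\mathbf u\|_2. \tag{A.2}
$$

### A.1 Proof of Theorem 2

We use three lemmas, all under the hypotheses of the theorem and all proved in Appendix A.4. The first concerns the target alone.

**Lemma 5** *We have $\boldsymbol\beta_*^{(0)}\in\mathcal C_T$. Every $\boldsymbol\beta_*^{(0)}+\mathbf u\in\mathcal C_T$ satisfies $\|\mathbf u\|_2^2\le121\lambda_T^2s/\alpha_0^2$.*

The second selects a task.

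**Lemma 6** *For some $k\in\{0,\dots,K\}$,*

$$
D_k(\boldsymbol\Delta_k)+K\lambda_1\|\boldsymbol\Delta_k-\boldsymbol\Delta_0\|_1+\lambda_0\|\boldsymbol\Delta_0\|_1\le4\lambda_0\|(\boldsymbol\Delta_0)_S\|_1+4K\lambda_1h. \tag{A.3}
$$

The third is the tangent inequality.

**Lemma 7** *If $\boldsymbol\beta_*^{(0)}+\mathbf u\in\mathcal C_T$, then $D_0(\mathbf u)\le D_0(\mathbf v)+3\lambda_T\|\mathbf v-\mathbf u\|_1$ for every $\mathbf v\in\mathbb R^p$.*

Write $M=\Gamma/\alpha_{\min}^2$ and $H=K\lambda_1h$. Lemma 5 gives the second bound in (5). If $\lambda_0\ge K\lambda_1$, then (4) gives $9M^2\lambda_0^2\ge144\lambda_T^2/\alpha_{\min}^2$, so the first bound follows from the second. We may therefore assume $\lambda_0<K\lambda_1$.

Take $k$ from Lemma 6, and put

$$
\mathbf u=\boldsymbol\Delta_0,\qquad \mathbf v=\boldsymbol\Delta_k,\qquad x=\|\mathbf u\|_2,\qquad r=\|\mathbf u\|_1+\|\mathbf v-\mathbf u\|_1 .
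$$

Since $\|\mathbf u_S\|_1\le\|\mathbf u\|_1$, $D_k\ge0$ and $\lambda_0<K\lambda_1$, inequality (A.3) gives

$$
D_k(\mathbf v)+K\lambda_1\|\mathbf v-\mathbf u\|_1\le3\lambda_0\sqrt s\,x+4H,\qquad r\le4\big(\sqrt s\,x+H/\lambda_0\big). \tag{A.4}
$$

Both $\|\mathbf u\|_1$ and $\|\mathbf v\|_1$ are at most $r$. Apply in turn the lower bound in (A.1) for the target, Lemma 7, the upper bound for the target, and the lower bound for task $k$:

$$
\begin{aligned}
\alpha_0x^2&\le D_0(\mathbf u)+\tau_0\rho r^2\\
&\le D_0(\mathbf v)+3\lambda_T\|\mathbf v-\mathbf u\|_1+\tau_0\rho r^2\\
&\le\beta_0\|\mathbf v\|_2^2+3\lambda_T\|\mathbf v-\mathbf u\|_1+(\tau_0+\gamma_0)\rho r^2\\
&\le\frac{\beta_0}{\alpha_{\min}}D_k(\mathbf v)+3\lambda_T\|\mathbf v-\mathbf u\|_1+\bar\tau\rho r^2 .
\end{aligned}
$$

We now substitute (A.4). By hypothesis, $\beta_0/\alpha_{\min}$ and $3\lambda_T/(K\lambda_1)$ are both at most $3\Gamma/(4\alpha_{\min})\le\frac34\alpha_0M$. Since $\bar s=s+H/(6M\lambda_0^2)$, Cauchy–Schwarz gives $r^2\le16\bar s(x^2+6MH)$. Also $16\bar\tau\rho\bar s\le\alpha_0/4$ by (4). Dividing by $\alpha_0$, we obtain

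$$
x^2\le\tfrac34M\big(3\lambda_0\sqrt s\,x+4H\big)+\tfrac14\big(x^2+6MH\big).
$$

Hence

$$
x^2\le3M\lambda_0\sqrt s\,x+6MH\le\tfrac12x^2+\tfrac92M^2\lambda_0^2s+6MH.
$$

So $x^2\le9M^2\lambda_0^2s+12MH$, which is the first bound in (5). ∎

### A.2 Proof of Corollary 3

Each coordinate of $2\mathbf g_k$ is a mean of $n_k\ge n_T$ independent sub-Gaussian variables. Each coordinate of $2\sum_kw_k\mathbf g_k$ is a mean of $N$ of them. A union bound over these $(K+2)p$ means shows that (3) fails with probability at most $2(K+2)p^{1-A^2/(2\sigma^2)}$.

Take $\Gamma=2\beta_0\vee4\alpha_{\min}$, so that the first condition in (4) holds. Since $K\lambda_1h\le\lambda_0^2s$, we have $\bar s\le s(1+\alpha_{\min}^2/(6\Gamma))$. The second condition therefore holds when $n_T\ge Cs\log p$. Substituting $K\lambda_1=\lambda_T$ and $\lambda_0^2s\le2A^2s(\log p)/N+2\lambda_Th$ in (5) gives (6). ∎

### A.3 Proof of Proposition 4

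In both cases the condition on $\lambda_1$ in (4) is immediate. The opening hypothesis gives $1/\alpha_0\le(\alpha_{\max}\wedge\beta_0)/\alpha_{\min}^2$, and hence

$$
\frac{64\bar\tau}{\alpha_0}\le\frac{64}{\alpha_{\min}^2}\big\{(\alpha_{\max}\wedge\beta_0)(\tau_0+\gamma_0)+\beta_0\tau_{\max}\big\}.
$$

In case (a), the expression in braces is at most $\alpha_{\max}\tau_0+2\beta_{\max}\gamma_0$, so $64\bar\tau/\alpha_0\le2C_0$. Also $2\bar s\lambda_0^2\le2\lambda_0^2s+K\lambda_1h/\gamma_0$, because $\alpha_{\min}\le1$.

In case (b), the expression in braces is at most $\alpha_{\max}\gamma_0+2\beta_0\tau_{\max}$, so $64\bar\tau/\alpha_0\le2C_0'$. Also $2\bar s\lambda_0^2=2\lambda_0^2s+\alpha_{\min}^2K\lambda_1h/(4\beta_0)$.

Since $(K\lambda_1^2)\wedge\lambda_0^2\le\lambda_0^2$, the sample size condition in (4) follows in both cases. ∎

### A.4 Proof of Lemmas

**Proof of Lemma 5.** Put $m=s\lambda_T/\alpha_0$, so that $\kappa_T=24m$. For a vector $\mathbf u$, write $a=\sqrt s\|\mathbf u\|_2/m$ and $b=\|\mathbf u\|_1/m$. Condition (4) implies $\tau_0\rho s\le\alpha_0/64$, so

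$$
\alpha_0\|\mathbf u\|_2^2-\tau_0\rho\|\mathbf u\|_1^2\ge\lambda_Tm\,(a^2-b^2/64). \tag{A.5}
$$

First take $\mathbf u=\hat{\boldsymbol\beta}_T^{(0)}-\boldsymbol\beta_*^{(0)}$. Optimality of the pilot, (A.2) and $2\|\mathbf g_0\|_\infty\le\lambda_T$ give $D_0(\mathbf u)\le\lambda_Tm(4a-b)$. Since $D_0\ge0$, we get $b\le4a$. Then (A.1) and (A.5) give $b\le4a-\frac34a^2\le\frac{16}3$. The $\ell_1$ norms of the pilot and of $\boldsymbol\beta_*^{(0)}$ thus differ by at most $6m$. In particular, $\boldsymbol\beta_*^{(0)}\in\mathcal C_T$.

Now take any $\boldsymbol\beta_*^{(0)}+\mathbf u\in\mathcal C_T$. Its $\ell_1$ norm is at most $\|\boldsymbol\beta_*^{(0)}\|_1+30m$, so (A.2) gives $b\le2a+30$. The gradient of $\mathcal L^{(0)}$ there differs from $\mathbf g_0$ by at most $\frac32\lambda_T$ in $\ell_\infty$. Assumption 1 and (A.5) therefore give $a^2\le\frac32b+b^2/64$. Together these inequalities yield $15a^2-78a-945\le0$, so $a<11$. ∎

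**Proof of Lemma 6.** The true parameters are feasible by Lemma 5. Compare twice the objective (2) at the solution and at the truth. By (A.2) and (1),

$$
\begin{aligned}
0\ge{}&\sum_{k=0}^Kw_kD_k(\boldsymbol\Delta_k)+2\sum_{k=0}^Kw_k\langle\mathbf g_k,\boldsymbol\Delta_k\rangle\\
&+2\lambda_0\big(\|\boldsymbol\Delta_0\|_1-2\|(\boldsymbol\Delta_0)_S\|_1\big)+2\lambda_1\sum_{k=1}^K\big(\|\boldsymbol\Delta_k-\boldsymbol\Delta_0\|_1-2h\big).
\end{aligned}
$$

Write $\boldsymbol\Delta_k=\boldsymbol\Delta_0+(\boldsymbol\Delta_k-\boldsymbol\Delta_0)$. By (3) and $w_k\le1/K$, the second term is at least $-\lambda_0\|\boldsymbol\Delta_0\|_1-\lambda_1\sum_{k}\|\boldsymbol\Delta_k-\boldsymbol\Delta_0\|_1$. Using $\lambda_1\ge w_kK\lambda_1$ and $\sum_kw_k=1$, we get

$$
\sum_{k=0}^Kw_k\Big\{D_k(\boldsymbol\Delta_k)+K\lambda_1\|\boldsymbol\Delta_k-\boldsymbol\Delta_0\|_1+\lambda_0\|\boldsymbol\Delta_0\|_1\Big\}\le4\lambda_0\|(\boldsymbol\Delta_0)_S\|_1+4K\lambda_1h.
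$$

At least one expression in braces is no larger than their weighted average. ∎

**Proof of Lemma 7.** Convexity gives $D_0(\mathbf v)\ge D_0(\mathbf u)+\langle\nabla D_0(\mathbf u),\mathbf v-\mathbf u\rangle$. Moreover, $\|\nabla D_0(\mathbf u)\|_\infty=2\|\nabla\mathcal L^{(0)}(\boldsymbol\beta_*^{(0)}+\mathbf u)-\mathbf g_0\|_\infty\le3\lambda_T$. ∎

## Appendix B. Examples Showing That the Corrections Are Needed

In every example $K=1$, $\kappa_T=24s\lambda_T/\alpha_0$, and (3) holds. We write $\mathbf v=\boldsymbol\beta-\boldsymbol\beta_*^{(0)}$. The cosine term in Example 3 and the linear term in Example 4 represent noise. Give that term an independent random sign in each observation, and consider the sample in which all signs are positive.

When we send a penalty to $0$ or $\infty$, the compact set $\mathcal C_T$ is fixed and the solutions stay bounded. Their limit points therefore solve the limiting problem.

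**Example 1 (The size of $\gamma_0$).** Let $s=1$, $h=0$, $\boldsymbol\beta_*^{(0)}=\mathbf e_1$ and $\mathcal L^{(0)}=\frac12\|\mathbf v\|_2^2$. Take $\alpha_k=\beta_k=1$, $\lambda_T=\frac12$ and $\lambda_1=8$. Complete the example in either of two ways.

- Let $\mathcal L^{(1)}=\mathcal L^{(0)}$, $\tau_k=\gamma_k=\frac14$ and $\lambda_0=\frac12$. Here $\gamma_0<\frac43\beta_0$.
- Let $\mathcal L^{(1)}=0$, $\tau_0=1$, $\tau_1=n_S/\log p$, $\gamma_k=2$, $n_S=9n_T$ and $\lambda_0=\frac1{20}$. Here $\gamma_0<\tau_{\max}$.

In both cases (7) holds for large $n_T$, and $\hat{\boldsymbol\beta}^{(0)}=\mathbf e_1/2$. The squared error is $1/4$, whereas the printed bounds are $9/64$ and $9/100$.

**Example 2 (The factor $\alpha_{\min}^2$).** Let $p=10^6$, $n_T=\lceil1000\log p\rceil$, $n_S=n_T+1$, $s=1$ and $h=1/(100p)$. Put

$$
\boldsymbol\beta_*^{(0)}=\mathbf e_1,\qquad \boldsymbol\beta_*^{(1)}=\mathbf e_1+h\mathbf e_2,\qquad \mathbf q=\mathbf e_1+\mathbf 1/p.
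$$

Let $\mathcal L^{(k)}$ be half the squared distance to the line through $\boldsymbol\beta_*^{(k)}$ and $\mathbf q$. The unit direction of each line has squared entries at most $1/(p-1)$. Hence Assumption 1 holds with $\alpha_k=\beta_k=\tau_k=1$ and $\gamma_k=2$. Take $\lambda_T=1$ and $\lambda_1=2$.

The lines meet only at the feasible point $\mathbf q$. As $\lambda_0\to0$, the squared error therefore tends to $1/p$, while the printed bound tends to $48h<1/p$. Fix $\lambda_0<2$ for which the bound fails.

Now multiply the losses, their constants and the three $\lambda$'s by $c$. The estimator, the bound, (3) and the first condition in (7) are unaffected. As $c\to\infty$, the bracket in (7) tends to $2C_0+C_1=512$. So (7) holds for large $c$, although the bound fails.

**Example 3 (Convexity).** Keep $p,n_T,n_S,s,\boldsymbol\beta_*^{(0)},\mathbf q,\lambda_T,\lambda_1$ and the unscaled constants of Example 2. Let $h=0$, $c=(\log p)/n_S$, and

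$$
\mathcal L^{(0)}=\tfrac12\|\mathbf v\|_2^2,\qquad \mathcal L^{(1)}=\tfrac12\|\mathbf v\|_2^2+c\cos\langle\mathbf 1,\mathbf v\rangle .
$$

Every hypothesis except convexity holds for $0<\lambda_0\le2$, and the printed bound tends to zero with $\lambda_0$. At $\lambda_0=0$, the objective is at least $w_1c$ whenever $\boldsymbol\beta^{(0)}=\boldsymbol\beta_*^{(0)}$. At the feasible pair $(\mathbf q,\mathbf q)$ it equals $1/(2p)+w_1c\cos1<w_1c$. The error therefore does not tend to zero.

**Example 4 (The choice $\Gamma=\beta_0$).** Let $h=0$, $p>s$, $n_S=\lfloor1000s\log p\rfloor$ and $n_T=n_S-1$. Put

$$
\mathbf d=s^{-1/2}\sum_{j\le s}\mathbf e_j,\qquad \boldsymbol\beta_*^{(0)}=-5\mathbf d,\qquad z=\langle\mathbf d,\mathbf v\rangle .
$$

With $\eta=10^{-3}$, $\epsilon=10^{-5}$, $a=\frac\pi3(1-\eta/2)$ and $Q=\frac12(\|\mathbf v\|_2^2-\eta z^2)$, define

$$
\mathcal L^{(0)}=Q+\epsilon\sin z\,\sin v_p,\qquad \mathcal L^{(1)}=Q+t\|\mathbf v-z\mathbf d\|_2^2-\frac{az}{2w_1}.
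$$

Both losses are convex. Assumption 1 holds with $\alpha_k=1-\epsilon$, $\beta_0=1+\epsilon$, $\beta_1=1+2t$ and $\tau_k=\gamma_k=1$. Take $\lambda_0=a/\sqrt s$, $\lambda_T=4/\sqrt s$ and $\lambda_1=t$. For large $t$, condition (8) holds, and so does (4) with $\Gamma=\beta_0$.

As $t\to\infty$, both blocks are forced to a common point $\mathbf v=z\mathbf d$. Feasibility of this point requires $(1-\eta)|z|\le4$ and $|\sin z|\le4/(\epsilon\sqrt s)$. For large $s$, it follows that $z$ is arbitrarily close to one of $0,\pi,-\pi$. On this range the objective equals $\frac12(1-\eta)z^2-\frac32az$ up to a constant. This is zero at $0$, positive at $-\pi$, and negative at the feasible point $\pi$.

The error can thus be made arbitrarily close to $\pi$. But (5) with $\Gamma=\beta_0$ would bound it by $3a(1+\epsilon)/(1-\epsilon)^2<0.9996\,\pi$.
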